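\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\title{Separating Multisets by Sequential Convolution:\\ A Proof by One Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing graph neural networks need aggregators that tell distinct neighborhoods apart. Keren Taraday, David and Baskin showed that one affine map followed by 2D circular convolution does so for multisets of $n$ vectors in $\R^d$, with $(n+1)(n(d-1)+1)$ outputs. Their proof uses Gauss's lemma and the Fourier transform. The more elementary arguments we know still compare two multisets and match their elements. In this work, we decode a single multiset instead. For any query vector, the ratio of two explicit linear readouts of the convolution tends to $2^{\mu}$, where $\mu$ is the number of times the query occurs. This proves the theorem for the same map and the same representation size, without factorization, cancellation, induction or a generic projection. The one fact used is that a nonconstant real polynomial tends to infinity in absolute value.
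\end{abstract}

\section{Introduction}

A message passing graph neural network updates each node from a fixed-size summary of its neighbors' features. Whatever the summary loses is unavailable to the update, so injective aggregators are central to the analysis of these models \cite{gin}. For scalar features, the polynomial $\prod_i(t-x_i)$ used in DeepSets \cite{deepsets} is a lossless summary.

Sequential Signal Mixing Aggregation (SSMA) \cite{ssma} carries this idea over to vector features. It places each feature in a zero-padded array and circularly convolves the arrays. The main theorem of that paper \cite[Theorem 4.2]{ssma} states that the result determines the multiset of features.

We prove this theorem by asking the output how many neighbors equal a given vector $a$. The question can be posed so that each neighbor answers separately, with a factor of $2$ if it equals $a$ and a factor tending to $1$ if it does not. Convolution multiplies the answers, and the count appears as an exponent.

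\paragraph{Contributions.}
\begin{enumerate}
\item We give a closed formula that recovers every multiplicity from the SSMA representation. Checking it takes a few lines and proves the full separation theorem.
\item We observe that the same formula handles neighborhoods of different sizes. For bounded integer features, we replace its limit by a single explicit ratio.
\end{enumerate}

\section{Preliminaries and related work}

Fix $n,d\geq1$. A matrix $X\in\R^{n\times d}$ stands for the multiset $\ms{X_1,\dots,X_n}$ of its rows, or equivalently for the multiplicity function
\[
\mu_X(a):=\#\{i: X_i=a\},\qquad a\in\R^d.
\]
A map $f$ on $\R^{n\times d}$ is \textbf{invariant} if reordering the rows leaves it unchanged. It is \textbf{separating} if $f(X)=f(Y)$ implies $\mu_X=\mu_Y$.

Arrays in $\R^{m_1\times m_2}$ are indexed from $0$. Their \textbf{2D circular convolution} is
\begin{equation}\label{eq:conv}
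[A_1\circledast\dots\circledast A_n]_{k\ell}
=\sum_{\substack{k_1+\dots+k_n\equiv k\ (\mathrm{mod}\ m_1)\\ \ell_1+\dots+\ell_n\equiv \ell\ (\mathrm{mod}\ m_2)}}\ \prod_{i=1}^n[A_i]_{k_i\ell_i}.
\end{equation}
For a vector $x\in\R^d$, an array $A$ and real numbers $t,z$, we write
\[
x(z):=\sum_{j=1}^d x_jz^{j-1},\qquad A(t,z):=\sum_{k,\ell}A_{k\ell}\,t^kz^\ell .
\]
Thus $A(t,z)$ is a linear readout of $A$.

The affine map we use, and the observation that its convolution lists the coefficients of $\prod_i(t-X_i(z))$, are taken from \cite{ssma}. The coefficients themselves have a longer history. A two-variable product of this kind is used to construct separating invariants of finite groups \cite{dk}. Up to signs and constant entries, the SSMA outputs are the \emph{cheap polarizations} of the elementary symmetric polynomials, in the sense of Draisma, Kemper and Wehlau \cite{dkw}. Domokos and Mikl\'osi \cite[Proposition 5.1]{dm} record that they separate multisets over every field.

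Another line of work recovers multisets from linear projections. It is known that $n(d-1)+1$ directions in general position suffice. The planar case is due to R\'enyi \cite{renyi}. Lester and S{\o}rensen \cite[Lemma 2.6]{ls} give a short proof of the general case, which they attribute to Holler, Schl\"uter and Wirth. Generic parameters allow smaller representations \cite{dg,ls}, but our concern is the proof and not the size.

Finally, detecting the order of a zero by comparing values at distances $h$ and $2h$ is a classical device, familiar from doubling indices in analysis and from numerical estimates of convergence order. What we add is to apply it along a curve on which it distinguishes all vectors at once. We have not seen the resulting inversion formula elsewhere.

\section{On the ingredients of earlier proofs}\label{sec:earlier}

We know of four routes from the identity $\prod_i(t-X_i(z))=\prod_i(t-Y_i(z))$ to the equality of the two multisets.

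\begin{enumerate}
\item \textbf{Unique factorization} \cite{ssma}. By Gauss's lemma, $\R[t,z]$ has unique factorization, and the factors $t-X_i(z)$ are irreducible.
\item \textbf{Polarization} \cite{dm}. One takes the scalar case and applies a general transfer theorem for separating invariants \cite[Theorem 3.4]{dkw}.
\item \textbf{Projection.} One applies the scalar case at $n(d-1)+1$ values of $z$, checks general position, removes common points and uses the pigeonhole principle, as in \cite[Lemma 2.6]{ls}. Alternatively, one shows that some $z$, depending on $X$ and $Y$, keeps all their distinct rows apart, and applies the scalar case there.
\item \textbf{Substitution and induction.} One substitutes $t=X_1(z)$ and uses the absence of zero divisors in $\R[z]$ to find an equal row of $Y$. One then cancels the common factor in $\R[z][t]$ and inducts on $n$. This is the textbook argument for roots over an integral domain, and it is the simplest earlier route we know.
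\end{enumerate}

Each route first needs a uniqueness statement for the roots of a polynomial. It then has either to establish that statement over a polynomial ring or to transfer it from scalars to vectors. The proof below needs neither stage. It does not use the scalar case, and it never compares two products.

\section{Decoding a sequential convolution}

\subsection{Warm-up: counting scalars by doubling}

This subsection is motivation only. Let $p(t)=\prod_i(t-x_i)$ and $a\in\R$. For small $h>0$,
\[
\frac{p(a+2h)}{p(a+h)}=\prod_{i=1}^n\frac{2h+(a-x_i)}{h+(a-x_i)}.
\]
A factor with $x_i=a$ equals $2$, and every other factor tends to $1$ as $h\to0$. All that matters is that $h$ becomes negligible next to each nonzero difference $a-x_i$.

\subsection{Counting vectors along a curve}

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!10!white,sharp corners]
\centering
Which step $h$ is negligible next to $a(z)-x(z)$ for \textbf{every} vector $x\neq a$?
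\end{tcolorbox}

The step $h=1/z$ is, as $z\to\infty$, because a nonzero polynomial eventually stays away from zero. A single limit therefore shrinks the step and tells the vectors apart.

\begin{tcolorbox}[colback=yellow!5!white,colframe=yellow!40!white,coltitle=black,title=Encoder and decoder,sharp corners]
Let $m_1=n+1$ and $m_2=n(d-1)+1$, so that $m_1\geq2$ and $m_2\geq d$. The affine encoder $\Phi:\R^d\to\R^{m_1\times m_2}$ of \cite{ssma} is
\begin{equation}\label{eq:phi}
\Phi(x)_{1,0}=1,\qquad \Phi(x)_{0,j-1}=-x_j\quad(1\leq j\leq d),
\end{equation}
with all other entries zero. For an array $F$ and a query $a\in\R^d$, we define the \emph{doubling ratio}
\[
R_F(a,z):=\frac{F\big(a(z)+2/z,\;z\big)}{F\big(a(z)+1/z,\;z\big)}.
\]
\end{tcolorbox}

The first assertion below is the theorem of \cite{ssma}. The second is the formula by which we prove it.

\begin{theorem}\label{thm:main}
For all $n,d\geq1$, the map
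\[
f_{conv}(X)=\Phi(X_1)\circledast\dots\circledast\Phi(X_n),
\]
which has $m=(n+1)(n(d-1)+1)\in\mathcal O(n^2d)$ outputs, is invariant and separating on $\R^{n\times d}$. More precisely, if $F=f_{conv}(X)$, then for every $a\in\R^d$,
\begin{equation}\label{eq:decode}
\lim_{z\to\infty}R_F(a,z)=2^{\mu_X(a)}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the complete proof.

\subsection{How does the ratio see across coordinates?}

The multisets $\ms{(0,0),(1,1)}$ and $\ms{(1,0),(0,1)}$ agree in each coordinate separately, so no coordinatewise aggregator distinguishes them. For the query $a=(0,0)$, their doubling ratios are
\[
\frac21\cdot\frac{2-z-z^2}{1-z-z^2}\longrightarrow2
\qquad\text{and}\qquad
\frac{2-z}{1-z}\cdot\frac{2-z^2}{1-z^2}\longrightarrow1 .
\]
A mismatch in coordinate $j$ adds the same multiple of $z^j$ to a numerator and to its denominator. The highest such term swamps the difference between $2$ and $1$, so a neighbor is counted only if all its coordinates match.

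\subsection{Practical consequences}

\paragraph{Neighborhoods of varying size.}
The proof uses $n$ only as an upper bound on the number of arrays convolved. Hence \eqref{eq:decode} holds, with the same $\Phi$, for all nonempty multisets of at most $n$ vectors, and these are all separated from one another.

\paragraph{Discrete features.}
For one-hot or quantized features, the limit can be dropped. Two linear readouts then determine a multiplicity exactly.

\begin{proposition}\label{prop:finite}
Suppose the entries of $X$ and $a$ lie in $\{0,1,\dots,B\}$, and let $F=f_{conv}(X)$. If $z\geq1+\max(B,4n)$, then $\mu_X(a)$ is the integer nearest to $\log_2R_F(a,z)$.
\end{proposition}

This is proved in Appendix~\ref{app:finite}. It is not needed for Theorem~\ref{thm:main}.

\section{Conclusion and discussion}

We proved the separation theorem for SSMA by writing down an inverse. Compared with the original proof, this removes both the ring theory and the Fourier transform. The elementary routes of Section~\ref{sec:earlier} are already short, and compared with them the gain is in ingredients: matching, cancellation and induction, or the scalar theorem together with a choice of projection, are replaced by the limit of $(2+q)/(1+q)$ as $|q|\to\infty$.

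Our argument uses limits of real numbers. This suffices for the theorem, although the algebraic proofs also apply over other fields. We make no claim of numerical stability for the decoder, since its readouts involve high powers of $z$.

\begin{thebibliography}{9}

\bibitem{dk}
H.~Derksen and G.~Kemper.
\emph{Computational Invariant Theory}. Springer, 2002.

\bibitem{dm}
M.~Domokos and B.~Mikl\'osi.
Symmetric polynomials over finite fields. arXiv:2211.08124, 2022.

\bibitem{dkw}
J.~Draisma, G.~Kemper, and D.~Wehlau.
Polarization of separating invariants. \emph{Canadian Journal of Mathematics}, 60:556--571, 2008.

\bibitem{dg}
N.~Dym and S.~J. Gortler.
Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

\bibitem{ssma}
M.~Keren Taraday, A.~David, and C.~Baskin.
Sequential signal mixing aggregation for message passing graph neural networks. arXiv:2409.19414, 2024.

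\bibitem{ls}
C.~G. Lester and R.~H. S{\o}rensen.
How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470, 2026.

\bibitem{renyi}
A.~R\'enyi.
On projections of probability distributions. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 3:131--142, 1952.

\bibitem{gin}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks? In \emph{International Conference on Learning Representations}, 2019.

\bibitem{deepsets}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola.
Deep sets. In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Invariance holds because \eqref{eq:conv} is symmetric in $A_1,\dots,A_n$.

Let $F=f_{conv}(X)$. By \eqref{eq:phi}, a nonzero term of \eqref{eq:conv} has all $k_i\leq1$ and all $\ell_i\leq d-1$, so $\sum_ik_i<m_1$ and $\sum_i\ell_i<m_2$. The congruences are therefore equalities, and \eqref{eq:conv} is the rule for expanding a product:
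\[
F(t,z)=\prod_{i=1}^n\Phi(X_i)(t,z)=\prod_{i=1}^n\big(t-X_i(z)\big).
\]

Fix $a\in\R^d$ and put
\[
q_i(z):=z\big(a(z)-X_i(z)\big)=\sum_{j=1}^d(a_j-X_{ij})z^j.
\]
If $X_i=a$, then $q_i=0$. Otherwise $q_i$ is a nonconstant polynomial, so $|q_i(z)|\to\infty$. In both cases $1+q_i(z)\neq0$ for large $z$. At $t=a(z)+s/z$, the factor $t-X_i(z)$ equals $(s+q_i(z))/z$. Taking $s=2$ and $s=1$ gives
\begin{equation}\label{eq:ratio}
R_F(a,z)=\prod_{i=1}^n\frac{2+q_i(z)}{1+q_i(z)}\ \xrightarrow[z\to\infty]{}\ 2^{\#\{i\,:\,X_i=a\}}.
\end{equation}
Thus $F$ determines $\mu_X(a)$ for every $a$, which is separation.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

\begin{proof}
Suppose $X_i\neq a$, and let $r\geq1$ be the degree of $q_i$. Its coefficients are integers of absolute value at most $B\leq z-1$, so
\[
|q_i(z)|\geq z^r-(z-1)\sum_{j=1}^{r-1}z^j=z\geq4n+1 .
\]
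The $i$-th factor in \eqref{eq:ratio} equals $1+1/(1+q_i(z))$. It is therefore well defined and lies within $\varepsilon:=1/(4n)$ of $1$. The factors with $X_i=a$ equal $2$. By Bernoulli's inequality,
\[
\tfrac34\leq(1-\varepsilon)^n\leq\frac{R_F(a,z)}{2^{\mu_X(a)}}\leq(1+\varepsilon)^n\leq(1-\varepsilon)^{-n}\leq\tfrac43 .
\]
Since $4/3<\sqrt2$, we obtain $|\log_2R_F(a,z)-\mu_X(a)|<\tfrac12$.
\end{proof}

\end{document}
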